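# A Direct Proof of Idealness for Prescriptive Tree Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed-integer optimization formulations that link the input of a trained decision tree to its prediction. Biggs and Perakis showed that a small formulation, with two bounds per feature, is the exact projection of the union of polyhedra formulation and is ideal. Their proof uses an inductive Fourier–Motzkin elimination together with the idealness of the extended formulation. Other available proofs go through general results on Cayley embeddings or on polyhedra with a common constraint matrix. We prove both assertions from a single identity, obtained by placing a point at the same relative position in every leaf. The proof takes a few lines, cites no result, and covers leaves of any dimension. We also prove their theorem on one-dimensional tree ensembles without total unimodularity, by showing that the linear relaxation is a simplex.

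## 1 Introduction

Many decisions in operations research are chosen by optimizing the output of a model fitted to data. When the model is a decision tree or a tree ensemble, the output is piecewise constant, and the problem can be written as a mixed-integer optimization (MIO) problem [4, 14]. Applications include pricing, drug discovery and real estate development.

How quickly such a problem is solved depends in large part on its linear relaxation. The best case is an *ideal* formulation, whose relaxation has no extreme point that violates the integrality requirements. Classical disjunctive programming gives an ideal formulation for a tree, at the cost of one copy of the feature vector per leaf [1, 10]. The main theorem of Biggs and Perakis [3] says that these copies can be removed by adding up their constraints, with no loss of tightness. This paper gives a simpler proof of that theorem.

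### 1.1 Contributions

We prove the theorem in full, including both the projection identity and idealness. The proof is one change of variables. Each coordinate of a relaxed solution lies some fraction of the way from its lower bound to its upper bound. Moving the same fractions across each leaf gives one point per leaf, and the relaxed solution is a convex combination of these points. The terms of this combination are the missing copies of the feature vector, which proves the projection identity. The combination also shows that a fractional solution is not extreme, which proves idealness.

No variables are eliminated, and there is no induction, case analysis, duality or analysis of bases. The idealness of the extended formulation is not used. The theorem is not new, and the geometry of sums of boxes behind the argument is classical. Our contribution is the reduction of the whole proof to one explicit identity. Section 3 compares it with earlier arguments.

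We also treat the other idealness theorem of [3], on the *expset* formulation for ensembles with one feature. There the constraints can be solved for the leaf variables, which makes the total unimodularity argument unnecessary.

## 2 Preliminaries

We write $[p]=\{1,\dots,p\}$, denote the unit vectors of $\mathbb R^p$ by $\mathbf e_l$, and let

$$\Delta=\Big\{\mathbf z\in[0,1]^p \;\Big|\; \sum_{l=1}^p z_l=1\Big\}.$$

### 2.1 Decision trees

A decision tree sends a feature vector $\mathbf w$, taken from a bounded box in $\mathbb R^d$, through a sequence of splits of the form $w_i\le\theta$. The vector ends in one of $p$ leaves, and leaf $l$ predicts the value $s_l$. As in [3], leaves are closed, so a vector lying on a threshold may be assigned to either side.

**Definition 1.** The leaf with lower bounds $b_{li}$, upper bounds $u_{li}$ and prediction $s_l$ is

$$\mathcal L_l=\{(\mathbf w,y)\mid b_{li}\le w_i\le u_{li}\ \ \forall i\in[d],\ \ y=s_l\}.$$

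Throughout, $b_{li}\le u_{li}$, so the leaves are nonempty. The proof in [3] uses the same assumption, and Example 2 shows that it cannot be dropped. The graph of the tree is $\bigcup_l\mathcal L_l$.

### 2.2 Mixed-integer optimization

An MIO formulation is a polyhedron $Q$, called its linear relaxation, together with the requirement that certain variables be binary. It is *valid* if its feasible solutions project onto the graph being modeled. It is *sharp* if $Q$ projects onto the convex hull of that graph. A point of $Q$ is *extreme* if it is not a convex combination of other points of $Q$.

**Definition 2.** A formulation is *ideal* if every variable required to be binary takes the value 0 or 1 at every extreme point of $Q$.

## 3 Further relevant literature

MIO formulations for trained tree ensembles are developed in [4, 11, 14]. Mišić [14] encodes the feature vector by binary threshold variables, and Kim, Richard and Tawarmalani [11] give a formulation in such variables that is ideal for one tree. The formulation studied in Section 4 keeps the feature vector itself.

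That formulation aggregates a disjunction of polyhedra with a common constraint matrix. Such aggregations go back to Balas [2], Jeroslow [9] and Blair [5], and were recently revisited by Lee and Bernal Neira [12]. Blair's sufficient condition, stated as an idealness result in [16, Theorem 5], is that the same bases are feasible for all the polyhedra. Boxes satisfy it. Vielma [16] proves a generalization by describing the convex hull for nearly homothetic sets and then intersecting such descriptions, using support functions to show that the intersection is exact. Qu and Lee [15, Corollary 18] state the convex hull for hyperrectangles explicitly, as a corollary of their theorem on common constraint matrices. Each of these routes establishes a more general theorem and then specializes it to boxes.

The closest ideas to ours concern the Cayley embedding $\operatorname{conv}\bigcup_l(P_l\times\{\mathbf e_l\})$ of polytopes $P_l$. Its slice at $\mathbf z$ is the Minkowski sum $\sum_l z_lP_l$, which is the basis of the Cayley trick [8]. It is also the projection of the extended formulation, and it is ideal [16, Proposition 1]. These facts, with the rule that a sum of boxes is the box with summed bounds, give another proof of the theorem. Our identity is an explicit form of this geometry that replaces all of these steps at once. For $d=1$, it is the decomposition in [16, Proposition 2] applied to intervals.

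Cayley polytopes of boxes also occur in the theory of lattice polytopes [13, Section 7.3]. The Cayley polytope of polytopes with a common normal fan is known to be combinatorially a product with a simplex [6, Fact 2.11]. We have not seen the direct proof below in print, although an argument this elementary may be known to specialists.

### 3.1 Proof from Biggs and Perakis

The proof in [3] removes the copies of the feature vector one scalar variable at a time. It formulates an induction hypothesis describing the partially projected polyhedron, applies Fourier–Motzkin elimination, and discards the redundant inequalities. This yields the projection identity. Idealness is then inherited from the extended formulation, for which it is quoted from [1, 10].

## 4 Union of polyhedra formulation

Let $z_l$ indicate that leaf $l$ is selected. The extended formulation has copies $\bar{\mathbf w}_l$ and $\bar y_l$ for each leaf, and its relaxation is

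$$
\begin{aligned}
Q^{ext}=\Big\{(\mathbf w,y,\bar{\mathbf w},\bar{\mathbf y},\mathbf z)\ \Big|\ \ 
& b_{li}z_l\le \bar w_{li}\le u_{li}z_l \quad \forall l\in[p],\ i\in[d],\\
& \bar y_l=s_lz_l \quad \forall l\in[p],\\
& \mathbf w=\sum_{l=1}^p\bar{\mathbf w}_l,\quad y=\sum_{l=1}^p\bar y_l,\quad \mathbf z\in\Delta\Big\}.
\end{aligned}
\tag{1}
$$

The projected formulation of [3] has the relaxation

$$
\begin{aligned}
Q^{proj}=\Big\{(\mathbf w,y,\mathbf z)\ \Big|\ \ 
& \sum_{l=1}^p b_{li}z_l\le w_i\le\sum_{l=1}^p u_{li}z_l \quad \forall i\in[d],\\
& y=\sum_{l=1}^p s_lz_l,\quad \mathbf z\in\Delta\Big\}.
\end{aligned}
\tag{2}
$$

Both formulations require $\mathbf z$ to be binary. When $\mathbf z=\mathbf e_l$, the constraints in (2) say exactly that $(\mathbf w,y)\in\mathcal L_l$, so formulation (2) is valid.

**Theorem 1 (Exact projection and idealness; Biggs and Perakis [3]).** *We have $\operatorname{Proj}_{\mathbf w,y,\mathbf z}(Q^{ext})=Q^{proj}$, and $Q^{proj}$ is ideal.*

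The complete proof is in Appendix A. It locates $\mathbf w$ within the box given by the bounds in (2), and takes the point with the same relative position in each leaf. The next example carries out this construction.

**Example 1 (Decomposing a fractional solution).** Consider a tree on $[0,3]^2$ whose leaves are the boxes

$$[0,2]\times[0,2],\qquad [0,2]\times[2,3],\qquad [2,3]\times[0,3].$$

For $\mathbf z=(\tfrac12,\tfrac14,\tfrac14)$, the bounds in (2) describe the box $[\tfrac12,\tfrac94]\times[\tfrac12,\tfrac52]$. The point $\mathbf w=(\tfrac{11}8,1)$ lies half of the way across this box and a quarter of the way up. The points in the same position in the three leaves are $(1,\tfrac12)$, $(1,\tfrac94)$ and $(\tfrac52,\tfrac34)$, and indeed

$$\mathbf w=\tfrac12\,(1,\tfrac12)+\tfrac14\,(1,\tfrac94)+\tfrac14\,(\tfrac52,\tfrac34).$$

The same construction describes the whole relaxation.

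**Corollary 2 (Convex hull and extreme points).** *We have*

$$Q^{proj}=\operatorname{conv}\bigcup_{l=1}^p\big(\mathcal L_l\times\{\mathbf e_l\}\big).$$

*In particular, formulation (2) is sharp. Its extreme points are exactly the points $(\mathbf v,s_l,\mathbf e_l)$ with $l\in[p]$ and $v_i\in\{b_{li},u_{li}\}$ for all $i$.*

This is proved in Appendix B. Neither proof uses the tree structure, so both results hold for any finite family of nonempty bounded boxes, including boxes that overlap or are not full dimensional. Nonemptiness is needed, as the following example shows.

**Example 2 (Both assertions can fail with an empty box).** Let $d=1$ and $p=2$, with $(b_{11},u_{11})=(1,0)$, $(b_{21},u_{21})=(0,1)$ and $s_1=s_2=0$. The bounds in (2) read $z_1\le w\le z_2$. The point with $w=z_1=z_2=\tfrac12$ is the unique maximizer of $z_1$ over $Q^{proj}$, so it is a fractional extreme point. It is not in the projection of $Q^{ext}$, because (1) forces $z_1=0$.

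## 5 Formulations with binary split variables

We now consider an ensemble of $T$ trees with a single feature. As is the case for trained trees, each split is taken to lie strictly inside the interval of values that reach it. The proof in [3] also relies on this convention, when it treats the two sets defined below as complementary.

Let $\theta_1<\dots<\theta_K$ be the distinct thresholds in the ensemble, and let $x_j$ indicate that $w\le\theta_j$. For a split $\sigma$, let $\mathbf{left}(\sigma)$ and $\mathbf{right}(\sigma)$ be the sets of leaves in its two subtrees. Within the tree containing $\sigma$, define:

- $\mathbf{below}(\sigma)$, the union of $\mathbf{left}(\sigma')$ over the splits $\sigma'$ whose threshold is at most that of $\sigma$;
- $\mathbf{above}(\sigma)$, the union of $\mathbf{right}(\sigma')$ over the splits $\sigma'$ whose threshold is at least that of $\sigma$.

The relaxation $Q^{expset}$ of the *expset* formulation for the ensemble consists of all $(\mathbf x,(y_t,\mathbf z^t)_{t\in[T]})$ satisfying

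$$0\le x_1\le\dots\le x_K\le1, \tag{3a}$$

$$\mathbf z^t\ge0,\qquad \sum_l z^t_l=1,\qquad y_t=\sum_l s^t_lz^t_l, \tag{3b}$$

$$\sum_{l\in\mathbf{below}(\sigma)}z^t_l\le x_j,\qquad \sum_{l\in\mathbf{above}(\sigma)}z^t_l\le1-x_j. \tag{3c}$$

Here (3b) is imposed for every tree $t$, and (3c) for every split $\sigma$ of that tree, where $\theta_j$ is the threshold of $\sigma$.

**Theorem 3 (Ensembles with one feature).** *The polyhedron $Q^{expset}$ is a $K$-dimensional simplex, and $\mathbf x$ and all $\mathbf z^t$ are binary at its vertices. In particular, the formulation is ideal, as shown in [3].*

This is proved in Appendix C. The first step, that the inequalities (3c) hold with equality, is taken from [3]. That paper goes on to prove total unimodularity with the criterion of Ghouila-Houri [7]. We instead subtract consecutive equalities, which expresses each leaf variable as a difference of two threshold variables. Such differences also appear as upper bounds on leaf variables in [11] and in the nested split cuts of [3].

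## 6 Conclusions and future work

Both idealness theorems of [3] follow from explicit parametrizations of the relaxations. For one tree, a relaxed solution is described by its leaf weights and one relative position shared by all leaves. For an ensemble with one feature, it is described by the threshold variables alone.

For several trees, the construction in Appendix A can decompose the same feature vector in incompatible ways, and the examples in [3] show that idealness can fail. It would be useful to know which ensembles admit a common decomposition, and whether the disagreement between decompositions can be used to generate cuts.

## References

[1] E. Balas. Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. *SIAM J. Algebraic Discrete Methods* 6 (1985), 466–486.

[2] E. Balas. On the convex hull of the union of certain polyhedra. *Oper. Res. Lett.* 7 (1988), 279–283.

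[3] M. Biggs and G. Perakis. Tight mixed-integer optimization formulations for prescriptive trees. arXiv:2302.14744 (2023), revised version.

[4] M. Biggs, R. Hariss and G. Perakis. Constrained optimization of objective functions determined from random forests. *Prod. Oper. Manag.* 32 (2023), 397–415.

[5] C. Blair. Representation for multiple right-hand sides. *Math. Program.* 49 (1990), 1–5.

[6] J. Curtis, T. Le and C. Lowen. On smooth combinatorial products of simplices. arXiv:2609.25181 (2026).

[7] A. Ghouila-Houri. Caractérisation des matrices totalement unimodulaires. *C. R. Acad. Sci. Paris* 254 (1962), 1192–1194.

[8] B. Huber, J. Rambau and F. Santos. The Cayley trick, lifting subdivisions and the Bohne–Dress theorem on zonotopal tilings. *J. Eur. Math. Soc.* 2 (2000), 179–198.

[9] R. G. Jeroslow. A simplification for some disjunctive formulations. *European J. Oper. Res.* 36 (1988), 116–121.

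[10] R. G. Jeroslow and J. K. Lowe. Modelling with integer variables. *Math. Program. Study* 22 (1984), 167–184.

[11] J. Kim, J.-P. P. Richard and M. Tawarmalani. A reciprocity between tree ensemble optimization and multilinear optimization. *Oper. Res.* 73 (2025), 2610–2626.

[12] A. J. Lee and D. E. Bernal Neira. Mixed-integer reaggregated hull reformulation of special structured generalized linear disjunctive programs. arXiv:2601.11782 (2026).

[13] F. Liu. Ehrhart properties under operations on lattice polytopes. arXiv:2610.06338 (2026).

[14] V. V. Mišić. Optimization of tree ensembles. *Oper. Res.* 68 (2020), 1605–1624.

[15] Y. Qu and J. Lee. On disjunction convex hulls by lifting. arXiv:2407.15244 (2024).

[16] J. P. Vielma. Small and strong formulations for unions of convex sets from the Cayley embedding. *Math. Program.* 177 (2019), 21–53. Results are numbered as in arXiv:1704.03954.

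## Appendix A Proof of Theorem 1

Summing the constraints in (1) over $l$ gives $\operatorname{Proj}_{\mathbf w,y,\mathbf z}(Q^{ext})\subseteq Q^{proj}$.

Now let $(\mathbf w,y,\mathbf z)\in Q^{proj}$. Each $w_i$ lies between its two bounds in (2), so there is $\lambda_i\in[0,1]$ with

$$w_i=(1-\lambda_i)\sum_l b_{li}z_l+\lambda_i\sum_l u_{li}z_l.$$

Put $v_{li}=(1-\lambda_i)b_{li}+\lambda_iu_{li}$. Then $b_{li}\le v_{li}\le u_{li}$, and

$$(\mathbf w,y,\mathbf z)=\sum_{l=1}^p z_l\,(\mathbf v_l,s_l,\mathbf e_l). \tag{4}$$

*Projection.* By (4), the values $\bar{\mathbf w}_l=z_l\mathbf v_l$ and $\bar y_l=z_ls_l$ satisfy (1). This gives the reverse inclusion.

*Idealness.* Each point $(\mathbf v_l,s_l,\mathbf e_l)$ lies in $Q^{proj}$. If $\mathbf z$ is not binary, all of them differ from $(\mathbf w,y,\mathbf z)$, so by (4) that point is not extreme. ∎

## Appendix B Proof of Corollary 2

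Identity (4) shows that $Q^{proj}$ is contained in the stated convex hull. The reverse inclusion holds because $Q^{proj}$ is convex and contains every $\mathcal L_l\times\{\mathbf e_l\}$. Projecting onto $(\mathbf w,y)$ gives sharpness.

By Theorem 1, each extreme point lies in a face $\{z_l=1\}$ of $Q^{proj}$. This face is the box $\mathcal L_l\times\{\mathbf e_l\}$. A point of a face is extreme in the polyhedron exactly when it is extreme in the face, and the extreme points of a box are its corners. ∎

## Appendix C Proof of Theorem 3

Set $x_0=0$ and $x_{K+1}=1$. Fix a tree with $p$ leaves and omit the index $t$. Numbered from left to right, its leaves are consecutive intervals. Leaves $k$ and $k+1$ meet at the threshold $\theta_{j_k}$ of their lowest common ancestor $\sigma_k$. The splits of the tree are exactly $\sigma_1,\dots,\sigma_{p-1}$, and $j_1<\dots<j_{p-1}$. Put $j_0=0$ and $j_p=K+1$.

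For each $k\in[p-1]$, we have

$$k\in\mathbf{left}(\sigma_k)\subseteq\{1,\dots,k\},\qquad k+1\in\mathbf{right}(\sigma_k)\subseteq\{k+1,\dots,p\}.$$

Hence $\mathbf{below}(\sigma_k)=\{1,\dots,k\}$ and $\mathbf{above}(\sigma_k)=\{k+1,\dots,p\}$. Since $\sum_lz_l=1$, the two inequalities (3c) for $\sigma_k$ say that $z_1+\dots+z_k=x_{j_k}$. Taking differences gives

$$z_l=x_{j_l}-x_{j_{l-1}}\qquad\forall l\in[p]. \tag{5}$$

Conversely, let $\mathbf x$ satisfy (3a). The values (5) are nonnegative, sum to one and satisfy (3c), and they determine $y$ through (3b).

This holds for every tree. Therefore $Q^{expset}$ is the image of the set $S$ defined by (3a) under an injective affine map. The gaps $x_j-x_{j-1}$, $j\in[K+1]$, range over all nonnegative vectors that sum to one, and they determine $\mathbf x$. So $S$ is a $K$-dimensional simplex, and at each of its vertices one gap equals 1 and the rest are 0. At such a vertex $\mathbf x$ is binary and nondecreasing, and by (5) every $\mathbf z^t$ is binary. ∎
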